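# A HOEFFDING-TYPE INEQUALITY OF ARBITRARY ORDER AND THE COST OF TESTING UNDER MARGINAL ERGODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time series in which the conditional law of a single observation $k$ steps ahead is within a known total variation distance $\varphi(k)$ of an unknown law $\pi$. No stationarity, Markov property or joint mixing is assumed. When $R=\sum_k\varphi(k)$ is finite, a Hoeffding-type inequality is proved for an estimator of the mean under $\pi^m$ of a bounded kernel of any order $m$. Any two hypotheses on $\pi$ that $m$ independent observations separate with errors $\delta\le 1/8$ are then separated, with the same errors, by $C(1+R)(m+\log(1/\delta))$ observations of the series. For every nonincreasing $\varphi$, upper and lower bounds of the same form are given for the worst-case number of observations needed to replace $m$ independent ones at error level $1/8$. This number is $O(m)$ if and only if $R<\infty$.

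*Key words and phrases.* Marginal ergodicity, U-statistics, jackknife, uniformly exponentially consistent tests.

## 1. Introduction

Hoeffding (1963) proved his inequality for kernels of every order.

**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be independent with law $\pi$. Let $\psi$ be a symmetric function of $m\le n$ arguments with values in $[0,1]$, and let $\bar\psi$ be its average over all $m$-subsets of the sample. Then, for $x>0$,*
$$\Pr\Big(\Big|\bar\psi-\int\psi\,d\pi^m\Big|\ge x\Big)\le 2\exp(-2\lfloor n/m\rfloor x^2).$$

A symmetrized test is such a kernel. So whatever can be decided from $m$ independent observations can be decided from $n$ of them with errors exponentially small in $n/m$.

Tang (2007) extended the case $m=1$ to time series in which the forecast of a single observation converges summably in total variation; see also Rio (2000) for averages under conditions of this kind. Tang used the inequality to test an invariant law against the complement of a weak neighborhood, as the theory of Schwartz (1965) requires. This raises the question of what the same assumption gives for hypotheses that no average separates.

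The general method available is to keep every $g$-th observation and couple with an independent sample [Berbee (1979), Yu (1994), and recently Habib and Shihab (2026)]. If $\varphi(k)$ is the forecast error at lag $k$, this needs $m\varphi(g)$ to be small. It uses about $m^{1+1/b}$ observations when $\varphi(k)=k^{-b}$, and nearly $m^2$ for some summable $\varphi$. Sharper results are known for kernels of fixed order [Fort et al. (2012), Han (2018), Duchemin et al. (2023)] and for particular problems [Birgé (1983), Daskalakis et al. (2018), Wolfer and Kontorovich (2020), Nakul et al. (2025)]. They assume a Markov chain or a jointly mixing process.

This paper answers the question using the marginal assumption alone. For a known nonincreasing $\varphi$ with values in $[0,1]$, put
$$\Lambda(x)=1+\sum_{k\ge1}\varphi(k)\,1\{\varphi(k)\ge 1/x\}.\tag{1}$$
Let $N(m,\varphi)$ be the least length of series that replaces $m$ independent observations in every testing problem, at error level $1/8$. We prove that
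$$\tfrac1{10}\,m\,\Lambda(m/40)\le N(m,\varphi)\le C\,m\,\Lambda(Cm)$$
for an absolute constant $C$. Summability of $\varphi$, which is Tang's condition, is therefore necessary and sufficient for dependence to cost only a constant factor in all testing problems.

The estimator behind the upper bound is a signed average over subsamples, with weights modeled on those of Shearer (1985). The weights avoid pairs of observations that are strongly dependent. These pairs cannot be identified from the data, so we show that the average is stable under every sufficiently sparse further exclusion, and then select a pattern of exclusions that looks stable. A jackknife correction [Quenouille (1956)] at each time scale keeps the errors of different scales from adding up.

Section 2 gives the assumption and locates the dependent observations. Section 3 constructs the estimator and proves the main inequality. Section 4 treats tests, estimators and posterior distributions. The Appendix proves a variance inequality for sums.

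## 2. Assumptions

Let $\mathcal X$ be a standard Borel space, and write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for probability measures. Let $\varphi:\{1,2,\dots\}\to[0,1]$ be nonincreasing and $R=\sum_k\varphi(k)$, so that $\Lambda\le 1+R$. A series $X_1,X_2,\dots$ belongs to $\mathcal P(\pi,\varphi)$ if
$$\|\Pr(X_{t+k}\in\cdot\mid\mathcal F_t)-\pi\|\le\varphi(k)\quad\text{a.s., for all }t\ge0,\ k\ge1,\tag{2}$$
where $\mathcal F_t=\sigma(X_1,\dots,X_t)$. By convexity it is enough to check (2) for a larger filtration. Given $\mathcal F_t$, the series $X_{t+1},X_{t+2},\dots$ again belongs to $\mathcal P(\pi,\varphi)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Lemma 1.** *Let $\{X_n\}$ be a homogeneous Markov process of order $p$, and let $P^n(z;\cdot)$ be the law of $X_n$ given the initial block $z\in\mathcal X^p$. Let $V_1,V_2,\dots$ be uniform on $\{1,\dots,p\}$, independent of each other and of the process. Then $\{X_{(i-1)p+V_i}\}$ belongs to $\mathcal P(\pi,\varphi)$ with*
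$$\varphi(k)=\sup_z\Big\|\frac1p\sum_{j=1}^pP^{(k-1)p+j}(z;\cdot)-\pi\Big\|.$$

*Proof.* Condition on the process up to time $tp$ and on $V_1,\dots,V_t$. The Markov property and convexity show that $\varphi$ is nonincreasing. □

The ergodicity assumption of Tang (2007) says precisely that this $\varphi$ is summable. Condition (2) does not imply any mixing of the joint laws.

**Example 1.** Let $V$ and $U_i$, $i\in\mathbb Z$, be uniform on $\mathbb R/\mathbb Z$. Let the $L_i$ have a common law charging every positive integer, and let all these variables be independent. Then $X_i=(U_i,L_i,U_{i-L_i}+V)$ satisfies (2) with $\varphi(k)=\Pr(L_1\ge k)$. However, $V$ can be recovered from the remote future of every subsequence $\{X_{gi}\}$, so none of these subsequences is ergodic.

We first thin the series so that the sum of its coefficients is small.

**Lemma 2.** *Let $0<\varepsilon\le1/16$ and $n=2^J$, and suppose that $g=\lceil48\Lambda(48n/\varepsilon)/\varepsilon\rceil$ is finite. Put $\varphi_*(k)=\max\{\varphi(gk),\varepsilon/(48n)\}$. Then $\sum_{k\le n}\varphi_*(k)\le\varepsilon/24$, and there are powers of two $G_0\le\dots\le G_J$ with*
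$$\sum_{l=r}^J\varphi_*(2^l)\le\frac1{G_r},\qquad\sum_{r=0}^J\frac{2^r}{G_r}\le\varepsilon,\qquad G_{r+2}\ge2G_r.\tag{3}$$

*Proof.* The first claim follows from $g\varphi(gk)\le\sum_{g(k-1)<j\le gk}\varphi(j)$. Put
$$c_r=\sum_{l=0}^J2^{-|r-l|/2}\,2^l\varphi_*(2^l).$$
Then $\sum_{l\ge r}\varphi_*(2^l)\le2^{-r}c_r$ and $c_{r+1}\le\sqrt2c_r$. Also $\sum_rc_r\le12\sum_{k\le n}\varphi_*(k)\le\varepsilon/2$. Take for $G_r$ the largest power of two not exceeding $2^r/c_r$. □

From here through Lemma 6, $X_i$ and $\mathcal F_i$ stand for $X_{g(n+i)}$ and $\mathcal F_{g(n+i)}$, where $-n<i\le n$. Thus (2) holds with $\varphi_*$ in place of $\varphi$.

A *block of level $r$* is an integer interval $(k2^r,(k+1)2^r]\subset[1,n]$. Let $b_r(i)$ be the one containing $i$, and put
$$t_r(i)=2^r(\lceil i/2^r\rceil-2)+1.$$
This time depends only on $b_r(i)$, precedes that block, and satisfies $2^r\le i-t_r(i)<2^{r+1}$. In particular $t_0(i)=i-1$ and $t_J(i)\le0$.

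Let $\mu_{i,r}$ be the conditional law of $X_i$ given $\mathcal F_{t_r(i)}$. Let $B_{i,r}$ be the positive set in a measurably chosen Hahn decomposition of $\mu_{i,r}-2\pi$. Since $\mu_{i,r}(B_{i,r})\ge2\pi(B_{i,r})$, condition (2) gives
$$\pi(B_{i,r})\le\varphi_*(2^r),\qquad\mu_{i,r}(B_{i,r})\le2\varphi_*(2^r).$$
The sets $A_{i,r}=\mathcal X\setminus\bigcup_{l\ge r}B_{i,l}$ increase with $r$, are $\mathcal F_{t_r(i)}$-measurable, and satisfy
$$\mu_{i,r}\le2\pi\ \text{ on }A_{i,r},\qquad\pi(A_{i,r}^c)\le1/G_r.\tag{4}$$

**Lemma 3.** *Let $u$ be an integer with $2\le u\le n/16$, and let $J_0=\min\{r:G_r>n/u\}$. Put $N_r=\#\{1\le i\le n:X_i\notin A_{i,r}\}$. With probability at least $1-e^{-u}$, we have $N_{J_0}\le18u$ and $N_r\le18n/G_r$ for all $r<J_0$.*

*Proof.* Note that $J_0\le J$ by (3). Fix $r$, and let $Y_i=1\{X_i\notin A_{i,r}\}$ and $0\le t<i$. The sets $B_{i,l}$ with $t_l(i)\le t$ are $\mathcal F_t$-measurable, so (2) applies to their union. Each remaining set contains $X_i$ with conditional probability at most $2\varphi_*(2^l)$. Hence
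$$\mathrm E(Y_i\mid\mathcal F_t)\le2/G_r+\varphi_*(i-t).$$

Let $\lambda$ be an integer with $n/G_r\le\lambda\le n/16$. Cut $[1,n]$ into at most $16\lambda$ intervals of length at most $n/(8\lambda)$. Within an interval, the conditional expectation of the sum of the remaining $Y_i$ is always below $0.3$. Following Khas'minskii (1959), expand $\prod(1+(e-1)Y_i)$ and condition successively. This bounds the conditional expectation of $\exp\sum Y_i$ over one interval by $\sum_k(0.3(e-1))^k<e$. Therefore $\Pr(N_r>18\lambda)\le e^{-2\lambda}$.

Take $\lambda=u$ for $r=J_0$ and $\lambda=n/G_r$ for $r<J_0$. By (3), the total failure probability is at most $e^{-2u}+2\sum_{k\ge0}e^{-2u2^k}\le e^{-u}$. □

## 3. Main inequality

Let $\psi:\mathcal X^m\to\mathbb H$ be bounded and measurable, where $\mathbb H$ is a separable real Hilbert space. Put
$$\theta(\pi)=\int\psi\,d\pi^m,\qquad\sigma^2(\pi)=\int\|\psi-\theta(\pi)\|^2\,d\pi^m.$$
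Symmetrization preserves $\theta$ and does not increase $\sigma$, so we take $\psi$ symmetric. An absolute constant $M\ge4$ will be fixed in Lemma 5. Set $\varepsilon=M^{-2}$ and $\rho=1/(2M)$.

A *pattern* $\tau$ consists of a bit $\tau_b\in\{0,1\}$ for each block $b$ of level $r<J_0$, and a bit $\chi_i$ for each $i\in[1,n]$. For $k=1,2$, let $\mathcal T_k$ be the set of patterns with at most $18kn/G_r$ zeros at each level $r$, and at most $18ku$ zeros among the $\chi_i$. The coordinatewise product of two members of $\mathcal T_1$ lies in $\mathcal T_2$.

A pattern is *valid* if both of the following hold:

- whenever $\tau_b=1$ and $b$ has level $r$, we have $X_i\in A_{i,r}$ for all $i\in b$;
- whenever $\chi_i=1$, we have $X_i\in A_{i,J_0}$.

Changing bits to zero preserves validity. By Lemma 3, $\mathcal T_1$ contains a valid pattern with probability at least $1-e^{-u}$. Validity depends on the unknown law and is used only in the analysis.

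Let $j<i$ be consecutive elements of a set $S\subset[1,n]$. There is exactly one $r<J$ with $t_{r+1}(i)<j\le t_r(i)$. If $r<J_0$, give the pair the *label* $b_r(i)$. Since $j$ precedes this block, different pairs have different labels. Let $\mathcal L(S)$ be the set of labels.

For $r<J_0$, divide the blocks of level $r$ into $n/G_r$ *groups*, each of $K_r=G_r/2^r$ consecutive blocks. Define
$$w_\tau(S)=\prod_{i\in S}\chi_i\prod_{b\in\mathcal L(S)}\tau_b\prod_{\text{groups }\mathcal G}\big(1-|\mathcal L(S)\cap\mathcal G|\big).\tag{5}$$
The last product is the jackknife correction. Let $\bar\psi_I$ be the U-statistic of $\psi$ computed from $X_I=(X_i)_{i\in I}$, and put
$$\omega_\tau(I)=\sum_{S\supset I}(-1)^{|S\setminus I|}\rho^{|S|}w_\tau(S),\qquad\nu_\tau=\sum_{|I|\ge m}\omega_\tau(I),\qquad T_\tau=\frac1{\nu_\tau}\sum_{|I|\ge m}\omega_\tau(I)\bar\psi_I.\tag{6}$$
We shall show that $T_\tau$ is close to $\theta(\pi)$ for all valid $\tau\in\mathcal T_2$ at once.

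Call a function of several arguments *canonical* if its $\pi$-integral in each argument vanishes identically. Fix $d$. Let $\mathcal H$ be the orthogonal sum, over $0\le j\le d$, of the spaces of bounded canonical functions from $\mathcal X^j$ to the complexification of $\mathbb H$, with the seminorms of $L^2(\pi^j)$. Let $D_x$ substitute $x$ for the first argument and annihilate the summand $j=0$. Then
$$\int D_xf\,\pi(dx)=0,\qquad\int\|D_xf\|^2\pi(dx)\le\|f\|^2.$$
Write $D_{i,r}=1\{X_i\in A_{i,r}\}D_{X_i}$, and $\|Y\|_s=(\mathrm E\|Y\|^s)^{1/s}$ for random elements.

**Lemma 4.** *Let $I$ be an interval inside a block of level $r$, and let $t$ be the value of $t_r$ on that block. Let $f$ be a bounded $\mathcal F_t$-measurable element of $\mathcal H$. Let $Y=\sum_{i\in I}\zeta_iD_{i,r}f$, where the $\zeta_i$ are constants with $|\zeta_i|\le1$. Then*
$$\|Y\|_2\le C|I|^{1/2}\|f\|_2,\qquad\|\mathrm E(Y\mid\mathcal F_t)\|_2\le|I|(3/G_r)^{1/2}\|f\|_2.$$

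*Proof.* Condition on $\mathcal F_t$ and put $g_i(x)=\zeta_i1_{A_{i,r}}(x)D_xf$. By (4), $\|\int g_i\,d\pi\|\le G_r^{-1/2}\|f\|$. Since $|I|\le G_r$, the first bound follows from Lemma 7 in the Appendix.

Let $h$ be the $\pi$-density of the restriction of $\mu_{i,r}$ to $A_{i,r}$. Then $0\le h\le2$, so
$$\int(h-1)^2d\pi\le\int|h-1|\,d\pi\le3/G_r.$$
The conditional mean of $D_{i,r}f$ is $\int(h(x)-1)D_xf\,\pi(dx)$. The Cauchy–Schwarz inequality gives the second bound. □

For a bounded symmetric canonical $f$ of order $d$ and $a\in\mathbb C$, let
$$F_\tau(f,a)=\sum_Sw_\tau(S)\,a^{|S|-d}\sum_{B\subset S,\ |B|=d}f(X_B).$$
We write $\max^*$ for the maximum over valid $\tau\in\mathcal T_2$, taken to be zero if there is none.

**Lemma 5.** *There are absolute constants $M$ and $C$ such that, for $d\ge1$, $n\ge C(d+u)$ and $|a|\le1/M$,*
$$\big\|\max{}^*\|F_\tau(f,a)\|\big\|_2\le C^{d+u}(n/d)^{d/2}\,|1+a|^ne^{n|a|/6}\,\|f\|.\tag{7}$$
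*Moreover, $|\sum_Sw_\tau(S)a^{|S|}|\le C^u|1+a|^ne^{n|a|/6}$ for every $\tau\in\mathcal T_2$.*

*Proof.* Take $\|f\|=1$. Constants $C$ in this proof do not depend on $M$, or on the constant $C_*$ below, until these have been chosen. Put
$$\gamma^2=\frac{d+u}n+\frac{|a|}M,\qquad q=\frac1{1+a}.$$

*Step 1: a recursion.* Write $\tau_{i,r}=\tau_{b_r(i)}$ for $0\le r<J_0$, $\tau_{i,r}=1$ for $r\ge J_0$, and $\tau_{i,-1}=0$. Let $Z_t=f$ for $t\le0$, and
$$Z_i=Z_{i-1}+\chi_i(a+\gamma D_{X_i})\Big[f+\sum_{r<J}\tau_{i,r}\big(Z_{t_r(i)}-Z_{t_{r+1}(i)}\big)\Big].$$
The increment $Z_i-Z_{i-1}$ collects the sets $S$ with largest element $i$. Hence the component of order zero of $Z_n$ is $\gamma^dF_\tau(f,a)$ with the last product of (5) omitted. That product is restored by the operator
$$\mathcal J=\prod_{\mathcal G}\Big(1-\sum_{b\in\mathcal G}\tau_b\frac{\partial}{\partial\tau_b}\Big).$$
If $P$ is affine in $\tau_b$, then $\tau_b\,\partial P/\partial\tau_b=P-P|_{\tau_b=0}$. So at a valid pattern, $\mathcal J$ uses only values at valid patterns.

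We now rescale and insert the indicators. For arbitrary real values of the variables $\tau_b$ and $\chi_i$, let $W_t=f$ for $t\le0$ and $W_i=qW_{i-1}+\chi_i\Theta_i$, where
$$\Theta_i=\sum_{r=0}^J(a+\gamma D_{i,r})\big[\tau_{i,r}V_{i,r}+(\tau_{i,r}-\tau_{i,r-1})U_{i,r}\big],\tag{8}$$
$$V_{i,r}=W_{t_r(i)}-W_{t_{r+1}(i)}\ \ (r<J),\qquad V_{i,J}=f,\qquad U_{i,r}=\big(q^{i-t_r(i)^+}-1\big)W_{t_r(i)}.$$
In (8), $\tau_b$ multiplies only values of $W$ that precede $b$. Thus $W_n$ is affine in each variable.

Suppose that the pattern is valid and $\chi_i=1$. Then $D_{i,r}=D_{X_i}$ whenever $\tau_{i,r}$ or $\tau_{i,r-1}$ is nonzero. Summation by parts in $r$ and induction on $i$ give $W_i=q^iZ_i$. Therefore, for valid $\tau$,
$$\gamma^d\|F_\tau(f,a)\|\le|1+a|^n\|\mathcal JW_n(\tau)\|.\tag{9}$$

*Step 2: random values of the variables.* Let $\kappa=C_*^2\gamma^2$, with $C_*\ge1$ to be chosen.We have $\kappa\le1$ once $n\ge2C_*^2(d+u)$ and $M^2\ge2C_*^2$. Put $x_r=\kappa2^r$ and $y_r=\kappa G_r$. Then
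$$|a|\le\min(\gamma,M\gamma^2),\qquad|a|2^r\le Mx_r,\qquad M^2x_r\le y_r.\tag{10}$$
By (3), $\sum_r\min(y_r,1/y_r)^{1/8}\le C$.

Let $r_0$ be the first level with $y_r>1$. Since $\kappa\ge u/n$, we have $r_0\le J_0$. If $r_0>0$, then $M^2x_{r_0}\le2$. Define
$$\beta_r=\min(y_r,1/y_r)^{1/8},\qquad\alpha_r=\frac{\beta_r}{\sqrt{x_r}\,(1+M\sqrt{x_r})^2\,e^{8|a|2^r}}.$$
Take independent random signs $\eta_b$ and $\eta'_i$, independent of the series. For $b$ of level $r<J_0$, substitute
$$\tau_b=1\{r\ge r_0\}+\alpha_r\eta_b,\qquad\chi_i=1+\eta'_i.$$
We claim that then
$$\|W_t-W_s\|_2\le\sqrt{\kappa(t-s)}\,e^{\kappa t},\qquad s\le t\le n.\tag{11}$$

*Step 3: proof of (11).* We use induction on $t$, and may suppose that $s\ge0$. Summing (11) backward in steps of $\lceil1/\kappa\rceil$ gives $\|W_j\|_2\le4e^{\kappa j}$ for $0\le j<t$. For $1\le i\le t$, it follows that
$$\|V_{i,r}\|_2\le\sqrt{3x_r}\,e^{-x_r}e^{\kappa i}\ \ (r<J),\qquad\|U_{i,r}\|_2\le C|a|2^re^{4|a|2^r}e^{\kappa i}.\tag{12}$$
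On a block of level $r$, $V_{i,r}$ is constant and $U_{i,r}$ varies only by a scalar. So Lemma 4 applies to both, conditionally on the signs. We shall also use
$$\sum_{s<i\le t}e^{\kappa i}\le e^{\kappa t}\min(t-s,2/\kappa)\le e^{\kappa t}\sqrt{2(t-s)/\kappa}.\tag{13}$$

Since $q-1=-aq$,
$$W_i-W_{i-1}=P_i+Q_i+\sum_{r<J_0}\alpha_r\eta_{b_r(i)}Y_{i,r}+\eta'_i\Theta_i,$$
where
$$P_i=a\big(q^{i-t_{r_0}(i)^+}W_{t_{r_0}(i)}-qW_{i-1}\big),\qquad Q_i=\gamma D_{i,r_0}U_{i,r_0}+\gamma\sum_{r\ge r_0}D_{i,r}V_{i,r},$$
$$Y_{i,r}=(a+\gamma D_{i,r})(V_{i,r}+U_{i,r})-(a+\gamma D_{i,r+1})U_{i,r+1}.$$
We show that each of the four terms, summed over $s<i\le t$, has norm at most $C\gamma\sqrt{t-s}\,e^{\kappa t}$.

(i) If $r_0=0$, then $P_i=0$. Otherwise, (10) and $M^2x_{r_0}\le2$ give
$$\|P_i\|_2\le C|a|\big(|a|2^{r_0}+\sqrt{x_{r_0}}\big)e^{\kappa i}\le C\gamma^2e^{\kappa i}.$$
Now apply (13).

(ii) Fix $r\ge r_0$, and split $\sum_{s<i\le t}D_{i,r}V_{i,r}$ along the blocks of level $r$. Subtract from each piece its conditional mean given $\mathcal F_{t_r}$. The centered pieces from blocks of equal parity are orthogonal. By Lemma 4 and (12), the sum of all centered pieces has norm at most
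$$C\sqrt{t-s}\,e^{\kappa t}\sqrt{x_r}\,e^{-x_r},$$
with the factor $\sqrt{x_r}e^{-x_r}$ replaced by one for $r=J$. These factors have a bounded sum.

The conditional means contribute at most $C\sum_{r\ge r_0}(\kappa/y_r)^{1/2}\sum_ie^{\kappa i}$. By (13), this is at most $C\sqrt{t-s}\,e^{\kappa t}$. The term with $U_{i,r_0}$ is treated in the same way, since $|a|2^{r_0}\le1$. Multiplying by $\gamma$ gives the bound for $\sum Q_i$.

(iii) Let $I$ be the intersection of $(s,t]$ with a block of level $r$. By Lemma 4, (12) and (10),
$$\Big\|\sum_{i\in I}Y_{i,r}\Big\|_2\le C\big(|a||I|+\gamma|I|^{1/2}\big)\big(\sqrt{x_r}+|a|2^r\big)e^{8|a|2^r}e^{\kappa t}\le C\gamma|I|^{1/2}\frac{\beta_r}{\alpha_r}e^{\kappa t}.$$
This piece involves neither the sign of its own block nor later signs of the same level. So, for fixed $r$, the pieces multiplied by their signs are orthogonal. Sum the squares over blocks, and then use $\sum_r\beta_r\le C$.

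(iv) The sum of the first three terms is $\Theta_i-aqW_{i-1}$. Applying (i)–(iii) to the interval $\{i\}$ and using $|a|\le\gamma$ gives $\|\Theta_i\|_2\le C\gamma e^{\kappa i}$. The variables $\eta'_i\Theta_i$ are orthogonal, and the bound follows.

Choose $C_*$ at least as large as the sum of the four constants. This proves (11), and hence $\|W_n\|_2\le4e^{\kappa n}$.

*Step 4: return to fixed patterns.* Fix $\tau\in\mathcal T_2$. We construct a function $\Xi_\tau$ of the signs such that, for every $P$ affine in each variable,
$$\mathcal JP(\tau)=\mathrm E_\eta[P\,\Xi_\tau].$$
On the right, $P$ is evaluated at the random values of Step 2. The function $\Xi_\tau$ is a product of independent factors, and the identity is checked on monomials for each factor.

For a group of level $r<r_0$, take the factor
$$\sum_{E\subset\mathcal G}(1-|E|)\prod_{b\in E}\frac{\tau_b\eta_b}{\alpha_r}.$$
It has no terms with $|E|=1$, which is the purpose of the jackknife. By (10), $v=K_r/\alpha_r^2\le Cy_r^{3/4}\le C$. The second moment of the factor is therefore at most
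$$1+\sum_{k\ge2}(k-1)^2\frac{v^k}{k!}\le1+v^2e^v\le\exp(Cy_r^{3/2}).$$
There are $n/G_r=\kappa n/y_r$ groups at level $r$. So the levels below $r_0$ contribute at most $e^{C\kappa n}$ to $\mathrm E_\eta\Xi_\tau^2$.

For a group of level $r\ge r_0$, take the factor
$$\prod_{b\in\mathcal G:\,\tau_b=0}\Big(1-\frac{\eta_b}{\alpha_r}\Big)\cdot\Big(1-\sum_{b\in\mathcal G:\,\tau_b=1}\frac{\eta_b}{\alpha_r}\Big).$$
Level $r$ has at most $36n/G_r$ zeros, so it contributes at most $(1+K_r/\alpha_r^2)^{37n/G_r}$. By (10),
$$\log(1+K_r/\alpha_r^2)\le Cy_r^{1/2}+16|a|2^r.$$
By (3), these levels together contribute at most $\exp(C\kappa n+C\varepsilon n|a|)$.

For each $i$ with $\chi_i=0$, take the factor $1-\eta'_i$. These contribute at most $2^{36u}\le e^{C\kappa n}$.

The Cauchy–Schwarz inequality now gives
$$\max_{\tau\in\mathcal T_2}\|\mathcal JW_n(\tau)\|^2\le e^{C\kappa n+C\varepsilon n|a|}\,\mathrm E_\eta\|W_n\|^2.$$
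Since $C_*$ is now fixed, the expectation of the right side is at most $\exp\{C(d+u)+Cn|a|/M\}$. Choose $M$ large enough that $C/M\le1/3$ and $M^2\ge2C_*^2$. Then (9) and $\gamma^2\ge d/n$ yield (7).

For the last assertion, take $d=0$ and let $f$ be a unit vector. All the operators $D_x$ then vanish, so the argument involves neither the series nor validity. □

**Lemma 6.** *If $n\ge C(m+u)$, then $\nu_\tau\ge1/2$ for all $\tau\in\mathcal T_2$, and*
$$\big\|\max{}^*\|T_\tau-\theta(\pi)\|\big\|_2\le C^u\sigma(\pi)\sqrt{m/n}.$$

*Proof.* Let $a=\rho(z-1)$, where $z\in[0,1]$ or $|z|=1/2$. Then $|1+a|\le1-\rho(1-|z|)$ and $|a|\le3\rho(1-|z|)$, so
$$|1+a|^ne^{n|a|/6}\le e^{-n\rho(1-|z|)/2}.\tag{14}$$
We have $\sum_I\omega_\tau(I)z^{|I|}=\sum_Sw_\tau(S)a^{|S|}$, and this equals one at $z=1$. Cauchy's estimate on $|z|=1/2$, applied to the coefficients of degree below $m$, gives
$$|1-\nu_\tau|\le2^mC^ue^{-n\rho/4}\le1/2.$$

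Let $\psi_1,\dots,\psi_m$ be the canonical projections of Hoeffding (1948). They satisfy $\sum_d\binom md\|\psi_d\|^2=\sigma^2$ and
$$\bar\psi_I-\theta=\sum_{d=1}^m\binom md\binom{|I|}d^{-1}\sum_{B\subset I,\,|B|=d}\psi_d(X_B).$$
Put $g_{d,k}=\sum_{|I|=k}\omega_\tau(I)\sum_{B\subset I,|B|=d}\psi_d(X_B)$. By (6) and the binomial theorem,
$$\Gamma_d(z):=\sum_{k\ge d}g_{d,k}z^{k-d}=\rho^dF_\tau(\psi_d,a).$$
Since $\binom kd^{-1}=d\int_0^1z^{k-d}(1-z)^{d-1}dz$, we obtain
$$\nu_\tau(T_\tau-\theta)=\sum_{d=1}^m\binom md\bigg[d\int_0^1\Gamma_d(z)(1-z)^{d-1}dz-\sum_{k=d}^{m-1}\binom kd^{-1}g_{d,k}\bigg].$$

We bound the $L^2$ norm of $\max^*$ of each part by Minkowski's inequality, (7) and (14). The integrals contribute at most
$$\sum_{d=1}^m\binom mdC^{d+u}\Big(\frac nd\Big)^{d/2}d!\Big(\frac2n\Big)^d\|\psi_d\|\le C^u\sigma\sum_{d\ge1}\Big(\frac{Cm}n\Big)^{d/2}.$$
Here we used $\binom md\|\psi_d\|\le\sigma(m^d/d!)^{1/2}$ and $d!\le d^d$.

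For the remaining terms, use Cauchy's formula on $|z|=1/2$ and $\binom md\|\psi_d\|\le2^{m/2}\sigma$. They contribute at most $C^u\sigma(Cn/m)^{m/2}e^{-n\rho/4}$. Both contributions are at most $C^u\sigma\sqrt{m/n}$ when $n/m$ exceeds an absolute constant. □

We return to the original series and state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\psi:\mathcal X^m\to\mathbb H$ be bounded and measurable, let $u\ge2$ and $n\ge m+u$ be integers, and let $N\ge Cn\Lambda(Cn)$. There is an estimator $\hat\theta(X_1,\dots,X_N)$, depending only on $\psi,\varphi,n$ and $u$, such that*
$$\Pr\big(\|\hat\theta-\theta(\pi)\|>x\big)\le e^{-u}+C^u\,\frac{m\,\sigma^2(\pi)}{n\,x^2}\tag{15}$$
*for every $\pi$, every series in $\mathcal P(\pi,\varphi)$ and every $x>0$.*

*Proof.* Increase $n$ by at most an absolute factor, so that it is a power of two to which Lemmas 3 and 6 apply. The construction then uses $2ng\le N$ observations. Let $\hat\tau$ minimize
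$$s(\tau)=\max_{\tau'\in\mathcal T_1}\|T_{\tau\tau'}-T_\tau\|$$
over the finite set $\mathcal T_1$, and put $\hat\theta=T_{\hat\tau}$.

Let $\Delta=\max^*\|T_\tau-\theta\|$. With probability at least $1-e^{-u}$, there is a valid $\tau^*\in\mathcal T_1$. Every product $\tau^*\tau'$ is then a valid member of $\mathcal T_2$, so $s(\tau^*)\le2\Delta$. Hence
$$\|\hat\theta-\theta\|\le\|T_{\hat\tau}-T_{\hat\tau\tau^*}\|+\Delta\le s(\hat\tau)+\Delta\le3\Delta.$$
Lemma 6 and Chebyshev's inequality complete the proof. □

**Remark 1.** The estimator needs the bound $\varphi$ but no other knowledge of the dynamics. The constants are large, and no claim of computational efficiency is made.

Under summability we obtain the counterpart of Theorem 1, with the sample size divided by $1+R$.

**Corollary 3.** *Let $\psi$ be as in Theorem 2. Suppose that $R<\infty$, that $u\ge1$ is an integer, and that $N\ge C(1+R)mu$. There is an estimator, depending on $u$, such that for every $\pi$ and every series in $\mathcal P(\pi,\varphi)$,*
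$$\Pr\bigg(\|\hat\theta-\theta(\pi)\|>C\sigma(\pi)\sqrt{\frac{(1+R)mu}N}\bigg)\le e^{-u}.$$

*Proof.* Cut the series into $3u$ equal segments. Apply Theorem 2 to each, with confidence parameter $3$ and with $n$ of order $N/((1+R)u)$. Given the past, each estimate errs by more than $C\sigma\sqrt{m/n}$ with probability at most $1/8$. So the probability that at least half of them do is at most $2^{3u}8^{-3u/2}\le e^{-u}$.

Choose the estimate that is the center of the smallest ball containing more than half of the estimates. Outside the exceptional event, its error is at most $3C\sigma\sqrt{m/n}$. □

## 4. Application

Let $\mathcal M_0$ and $\mathcal M_1$ be arbitrary sets of laws on $\mathcal X$. A test for the series *has errors at most $\delta$* if, for $j=0,1$, it errs with probability at most $\delta$ under every member of $\mathcal P(\pi,\varphi)$ with $\pi\in\mathcal M_j$.

**Theorem 4.** *Suppose that a test of $\mathcal M_0$ against $\mathcal M_1$ based on $m$ independent observations has errors at most $\delta\in(0,1/8]$. Put $n=m+\log(1/\delta)$. If $N\ge Cn\Lambda(Cn)$, some test based on $N$ observations of the series has errors at most $\delta$.*

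*Proof.* Let $\psi$ be the rejection probability of the majority vote of $k$ copies of the test, where $k\ge7$ is odd. Its errors are at most $(4\delta)^{k/2}\le\delta^{k/6}$. So on $\mathcal M_j$ we have $|\theta(\pi)-j|\le1/8$ and $\sigma^2(\pi)\le\delta^{k/6}$.

Apply Theorem 2 to this kernel of order $km$, with $u=\lceil\log(2/\delta)\rceil\le2\log(1/\delta)$ and $x=1/4$. Reject when $\hat\theta>1/2$. The errors are at most $\delta/2+16C^u\delta^{k/6}$, which is at most $\delta$ for a large absolute $k$. □

When $R<\infty$, one test with errors $1/8$ on $m$ independent observations therefore yields uniformly exponentially consistent tests for the series. Their errors are at most $\exp\{-cN/((1+R)m)\}$ for $N\ge C(1+R)m$. To see this, apply Theorem 4 to majority votes of the given test.

Define $N(m,\varphi)$ as the least $N$ with the following property. On every standard Borel space, any two hypotheses that $m$ independent observations separate with errors at most $1/8$ are separated with errors at most $1/8$ by $N$ observations of the series. Set $N(m,\varphi)=\infty$ if there is no such $N$.

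**Theorem 5.** *For every nonincreasing $\varphi$ with values in $[0,1]$ and every $m\ge1$,*
$$\tfrac1{10}\,m\,\Lambda(m/40)\le N(m,\varphi)\le C\,m\,\Lambda(Cm).$$
*In particular, $N(m,\varphi)=O(m)$ if and only if $R<\infty$. The lower bound already holds for simple hypotheses on $\pi$ and stationary series.*

*Proof.* The upper bound is Theorem 4.

For the lower bound, let $k_0=0$, or let $k_0$ be any integer with $\varphi(k_0)\ge40/m$. Let the $L_i$ be independent with values in $\{1,\dots,k_0+1\}$ and $\Pr(L_i>k)=\varphi(k)$ for $1\le k\le k_0$. Put
$$\ell=\mathrm EL_1=1+\sum_{k\le k_0}\varphi(k).$$
If $k_0\ge1$, then $m\ge40$ and $k_0+1\le m\ell/40$.

Let the $U_i$ be independent normal variables with variance one, independent of the $L_i$. Their mean is $-\mu$ under one hypothesis and $\mu$ under the other, where $\mu^2=8/(m\ell)$. Consider the stationary series of vectors of random length
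$$X_i=(U_i,U_{i-1},\dots,U_{i-L_i+1}),$$
and let $\pi$ be the law of $X_1$. On $\{L_{t+k}\le k\}$, the vector $X_{t+k}$ uses only variables with index greater than $t$. Hence (2) holds.

Now $m$ independent draws from $\pi$ contain $T$ independent normal variables, where $T$ is distributed as $L_1+\dots+L_m$. We have $\mathrm ET=m\ell$ and $\operatorname{Var}T\le(m\ell)^2/40$, so $\Pr(T<m\ell/2)\le1/10$. The test based on the sign of the sum therefore has errors at most $1/10+\Phi(-2)<1/8$, where $\Phi$ is the standard normal distribution function.

On the other hand, $X_1,\dots,X_N$ is a function of the $L_i$ and of $N+k_0$ of the $U_i$. If $N\le m\ell/10$, then $N+k_0\le m\ell/8=\mu^{-2}$. Every test then has an error of at least $\Phi(-1)>1/8$. Take the supremum over $k_0$. □

For $\varphi(k)=k^{-b}$, the order of $N(m,\varphi)$ is thus $m$ for $b>1$, $m\log m$ for $b=1$, and $m^{1/b}$ for $0<b<1$. Coupling gives $m^{1+1/b}$ in all three cases.

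Rates of estimation also carry over when the loss is a Hilbert norm, such as the Euclidean, $L^2$ or Hellinger distance. Other losses are not treated here.

**Corollary 6.** *Let $\vartheta$ map a set $\mathcal M$ of laws into a separable Hilbert space, and let $r>0$. Suppose that an estimator $\tilde\vartheta$ based on $m$ independent observations satisfies $\Pr(\|\tilde\vartheta-\vartheta(\pi)\|>r)\le1/8$ on $\mathcal M$. If $N\ge Cm\Lambda(Cm)$, some estimator based on $N$ observations satisfies $\Pr(\|\hat\vartheta-\vartheta(\pi)\|>24r)\le1/8$ for every $\pi\in\mathcal M$ and every series in $\mathcal P(\pi,\varphi)$.*

*Proof.* Let $\iota$ be a feature map of the Gaussian kernel, with
$$\langle\iota(y),\iota(y')\rangle=\exp\{-\|y-y'\|^2/(800r^2)\}.$$
Take $\psi=\iota(\tilde\vartheta)$. Then $\|\theta(\pi)-\iota(\vartheta(\pi))\|\le1/20+\sqrt2/8<1/4$. Theorem 2, with $u=3$ and $n$ a large multiple of $m$, gives $\|\hat\theta-\theta(\pi)\|\le1/5$ with probability at least $7/8$.

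On that event, a fixed dense sequence contains a first point $\hat\vartheta$ with $\|\iota(\hat\vartheta)-\hat\theta\|<1/2$. It satisfies $\|\iota(\hat\vartheta)-\iota(\vartheta(\pi))\|<1$, which implies $\|\hat\vartheta-\vartheta(\pi)\|<24r$. □

**Example 2.** Consider homogeneous Markov processes of order $p$ whose transition densities $f$ are all bounded below by $\delta_0>0$ times a probability density. The mixture autoregressions of Tang (2007) are of this kind. Doeblin's argument shows that the windows $(X_{i-p},\dots,X_i)$ satisfy (2) with
$$\varphi(k)=(1-\delta_0^p)^{\lfloor(k-1)/p\rfloor},\qquad R=p\,\delta_0^{-p}.$$
Their invariant law $\pi_f$ determines $f$ almost everywhere with respect to $\pi_f$. Theorem 4 therefore converts tests about the transition density, based on independent stationary transitions, into tests based on one trajectory with arbitrary initial state.

Let $\Pi$ be a prior on such a model, let $f_0$ be the true density, and let $\mathrm{LR}_N(f)$ be the likelihood ratio of $f$ to $f_0$. Let $\epsilon_N\to0$ with $N\epsilon_N^2\to\infty$. As in Ghosal and van der Vaart (2007), assume that
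$$\int\mathrm{LR}_N\,d\Pi\ge e^{-N\epsilon_N^2}$$
with probability tending to one. Suppose that $\pi_{f_0}$ can be tested against a set $\mathcal M_N$, with errors at most $e^{-2N\epsilon_N^2}$, from at most $cN/(1+R)$ *independent* observations.

For large $N$, Theorem 4 supplies a test $\phi_N$ for the series with the same errors. By Fubini's theorem,
$$\mathrm E_{f_0}\Big[(1-\phi_N)\int_{\{\pi_f\in\mathcal M_N\}}\mathrm{LR}_N\,d\Pi\Big]\le e^{-2N\epsilon_N^2}.$$
Hence the posterior probability of $\{f:\pi_f\in\mathcal M_N\}$, assumed measurable, tends to zero in probability.

## Appendix

The usual covariance bound gives an inequality of the following kind when $\sum\varphi(k)^{1/2}$ is bounded. The method of Maxwell and Woodroofe (2000) gives it when $\sum(\varphi(k)/k)^{1/2}$ is bounded. We need it under a bound on $\sum\varphi(k)$.

**Lemma 7.** *Let $\varphi$ be nonincreasing with $\sum_{k\le n}\varphi(k)\le1$. Let $X_1,\dots,X_L$, with $L\le n$, be adapted to a filtration for which (2) holds whenever $0\le t<t+k\le L$. Let the $g_i$ be bounded measurable functions with values in a separable Hilbert space, and suppose that $\|g_i\|\le h$ for a measurable function $h$. Suppose also that the law of $X_i$ is at most $2\pi$ on $\{g_i\ne0\}$. Then*
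$$\mathrm E\Big\|\sum_{i\le L}\big(g_i(X_i)-\pi(g_i)\big)\Big\|^2\le CL\,\pi(h^2).$$

*Proof.* Regard the space as real, and normalize $\pi(h^2)=1$. Put $\xi_i=g_i(X_i)-\pi(g_i)$. Let $v$ be the smallest constant such that $\|\sum_i\xi_i\|_2\le v\sqrt L$ for all systems satisfying these hypotheses with the given $n$. Then $v\le3\sqrt n$. We show that $v^2\le C(v+1)$.

For $\ell=1,2,4,\dots$, let $S_{j,\ell}$ be the sum of the $\xi_i$ with $\ell\le j-i<2\ell$. It is $\mathcal F_{j-\ell}$-measurable, and
$$\mathrm E\Big\|\sum_j\xi_j\Big\|^2\le9L+2\sum_j\sum_{\ell<j}\mathrm E\langle S_{j,\ell},\xi_j\rangle.$$
For each $\ell$, split $g_i=g_i'+g_i''$, where $g_i'=g_i1\{h\le\sqrt\ell\}$. Split $\xi_i$ and $S_{j,\ell}$ accordingly. There are three terms to bound.

*(a) The terms $\langle S_{j,\ell},\xi_j'\rangle$.* By (2), $\|\mathrm E(\xi_j'\mid\mathcal F_{j-\ell})\|\le2\sqrt\ell\,\varphi(\ell)$. Hence
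$$\sum_\ell|\mathrm E\langle S_{j,\ell},\xi'_j\rangle|\le2v\sum_\ell\ell\varphi(\ell)\le4v.$$

*(b) The terms $\langle S'_{j,\ell},\xi_j''\rangle$.* We first bound $\|S'_{j,\ell}\|_3$ by the John–Nirenberg argument; see Garsia (1973). Let $\Sigma_k$ be the part of the sum $\Sigma=S'_{j,\ell}$ up to time $k$.

Given $\mathcal F_k$, split each later $g_i'$ along a Hahn decomposition of $\Pr(X_i\in\cdot\mid\mathcal F_k)-2\pi$. The parts on the negative sets satisfy the hypotheses of the lemma under the conditional law. The positive set has $\pi$-measure at most $\varphi(i-k)$ and conditional probability at most $2\varphi(i-k)$. Therefore
$$\mathrm E(\|\Sigma-\Sigma_k\|\mid\mathcal F_k)\le D:=(v+3)\sqrt\ell.$$
Each increment also has norm at most $D$.

Let $T$ and $T'$ be the first times at which $\|\Sigma_k\|$ exceeds $y\ge0$ and $y+6D$, respectively. On $\{T'<\infty\}$,
$$5D\le\|\Sigma-\Sigma_T\|+\|\Sigma-\Sigma_{T'}\|.$$
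Taking expectations gives $\Pr(T'<\infty)\le\Pr(T<\infty)/4$. Hence $\|\Sigma\|_3\le CD$.

Hölder's inequality, applied to the variation of $\Pr(X_j\in\cdot\mid\mathcal F_{j-\ell})-\pi$, gives
$$\mathrm E\|\mathrm E(\xi_j''\mid\mathcal F_{j-\ell})\|^{3/2}\le3(2\varphi(\ell))^{1/2}\,\pi\big(h^{3/2}1\{h>\sqrt\ell\}\big).$$
Consequently,
$$|\mathrm E\langle S'_{j,\ell},\xi_j''\rangle|\le C(v+1)\,(\ell\varphi(\ell))^{1/3}\Big(\ell^{1/4}\pi\big(h^{3/2}1\{h>\sqrt\ell\}\big)\Big)^{2/3}.$$
Over dyadic $\ell$ we have $\sum_{\ell<h^2}\ell^{1/4}\le Ch^{1/2}$. By Hölder's inequality again, the sum of these terms over $\ell$ is at most $C(v+1)$.

*(c) The terms $\langle S''_{j,\ell},\xi_j''\rangle$.* Put $e_\ell=\pi(h1\{h>\sqrt\ell\})\le\ell^{-1/2}$. For each $j$, the centering constants contribute at most
$$C\sum_\ell\ell e_\ell^2\le C\sum_\ell\sqrt\ell\,e_\ell\le C.$$
With $H_i=h(X_i)1\{g_i(X_i)\ne0\}$, the rest is at most
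$$\sum_{i<j}\mathrm E\big[H_iH_j\,1\{\min(H_i,H_j)>1,\ j-i<2\min(H_i,H_j)^2\}\big].\tag{16}$$

Say that $i$ has class $k\ge0$ if $2^k<H_i\le2^{k+1}$, and put $p_k=\pi(2^k<h\le2^{k+1})$. Fix $k\le l$. A pair in (16) with these two classes, in either order, is at distance less than $8\cdot4^k$. Cover $[1,L]$ by intervals $I$ of length at most $16\cdot4^k$ and total length at most $2L$, so that every such pair lies in one of them.

Let $n_k$ and $n_l$ be the numbers of points of the two classes in $I$. Given the past at any time in $I$, the expected number of later points of either class in $I$ is at most $1+|I|4^{-k}\le17$. Successive conditioning gives $\mathrm En_k^3\le C\,\mathrm En_k\le C|I|p_k$, and likewise for $n_l$. Since the counts are integers,
$$\mathrm E(n_kn_l)\le\|n_k\|_3\|n_l\|_{3/2}\le C|I|\,p_k^{1/3}p_l^{2/3}.$$
As $\sum_k4^kp_k\le1$, the sum (16) is at most
$$CL\sum_{k\le l}2^{-(l-k)/3}(4^kp_k)^{1/3}(4^lp_l)^{2/3}\le CL.$$

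Together, (a)–(c) give $v^2\le C(v+1)$, and so $v\le C$. □

## References

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

Birgé, L. (1983). Robust testing for independent non identically distributed variables and Markov chains. In *Specifying Statistical Models.* Springer, New York.

Daskalakis, C., Dikkala, N. and Gravin, N. (2018). Testing symmetric Markov chains from a single trajectory. *Conference on Learning Theory.* arXiv:1704.06850.

Duchemin, Q., De Castro, Y. and Lacour, C. (2023). Concentration inequality for U-statistics of order two for uniformly ergodic Markov chains. *Bernoulli* **29**. arXiv:2011.11435.

Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2012). A simple variance inequality for U-statistics of a Markov chain with applications. *Statistics and Probability Letters* **82** 1193–1201.

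Garsia, A. M. (1973). *Martingale Inequalities.* Benjamin, Reading.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* **35** 192–223.

Habib, A. B. and Shihab, I. F. (2026). Margin certificates for voting classifiers under mixing dependence. arXiv:2610.24166.

Han, F. (2018). An exponential inequality for U-statistics under mixing conditions. *Journal of Theoretical Probability* **31** 556–578.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19** 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications* **4** 309–318.

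Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Annals of Probability* **28** 713–724.

Nakul, M., Muthukumar, V. and Pananjady, A. (2025). Estimating stationary mass, frequency by frequency. arXiv:2503.12808.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* **43** 353–360.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4** 10–26.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* **5** 241–245.

Tang, Y. (2007). A Hoeffding-type inequality for ergodic time series. *Journal of Theoretical Probability* **20** 167–176.

Wolfer, G. and Kontorovich, A. (2020). Minimax testing of identity to a reference ergodic Markov chain. *AISTATS.* arXiv:1902.00080.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* **22** 94–116.
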